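\documentclass[10pt, a4paper, abstracton]{scrartcl}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algpseudocode, algorithm, geometry}

\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{plain}\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\poly}{L^{O(1)}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Hankel-Norm Approximation of Banded Descriptor Systems in Nearly Linear
  Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard algorithms for the optimal Hankel-norm approximation of a system of
order $n$ need $O(n^{3})$ operations unless the Gramians have low numerical rank.
In this paper it is shown that nearly linear time suffices for stable descriptor
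systems with fixed bandwidth and few inputs and outputs.
For every $r$, a randomized algorithm reduces the strictly proper part to a
stable real model of order at most $r$ whose Hankel error exceeds the optimum by
at most $\varepsilon$.
For bandwidth $w$, or for a given nested dissection with separators of size $w$,
it takes $nw^{2}L^{O(1)}$ bit operations.
Here, $L$ is the sum of the numbers of inputs and outputs, the word length of the
data, and the logarithms of $n$, $1/\varepsilon$, the inverse failure
probability, and a given bound on the data and on the resolvent around the finite
spectrum.
The Hankel singular values need neither decay nor be separated, and no spectral
projectors are used.
The result is a complexity bound; no implementation is reported.
\end{abstract}

%==============================================================================
\section{Introduction}

Transmission lines, chains of oscillators, and mechanical structures with
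constraints are typical sources of linear descriptor systems
\begin{align} \label{eq:desc}
  E\dot{x}(t) = Ax(t) + Bu(t), \qquad y(t) = Cx(t) + Du(t),
\end{align}
where $E, A \in \R^{n \times n}$, $B \in \R^{n \times m}$,
$C \in \R^{p \times n}$, and $D \in \R^{p \times m}$.
In such models $n$ is large, $m$ and $p$ are small, and every state is coupled
to a few others only.
In what follows, the pencil $\lambda E - A$ is regular and c-stable, i.e., its
finite eigenvalues have negative real parts.
The transfer function
\begin{align*}
  G(s) = C(sE - A)^{-1}B + D = G_{sp}(s) + G_{pol}(s)
\end{align*}
splits into a strictly proper and a polynomial part.
A model with bounded error has to reproduce $G_{pol}$ up to a constant.
Model reduction therefore amounts to replacing $G_{sp}$ by a stable system
$\hat{G}$ of a prescribed order $r$.

In the Hankel semi-norm this problem has an explicit solution.
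By the work of Adamjan, Arov, and Krein \cite{AAK71} and of Glover \cite{Glo84},
the smallest possible error is the Hankel singular value $\varsigma_{r+1}(G)$.
Glover's algorithm for this Hankel-norm approximation (HNA) solves two Lyapunov
equations, transforms the system, and separates the stable from the anti-stable
part of the result.
Each of these steps costs $O(n^{3})$ operations.

The method was extended to descriptor systems by Cao, Saltik, and Weiland
\cite{CSW15} and, for large-scale problems, by Benner and Werner \cite{BW20}.
The latter authors point out that their algorithm can use sparsity only in the
Lyapunov equations.
They pass to an intermediate model by means of low-rank Gramian factors and
perform the remaining steps with dense matrices.
Yu and Townsend \cite{YT23} obtain the intermediate model from samples instead,
and they stabilize Glover's formulas for clustered singular values.
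Both methods are cubic in the intermediate order, so they rely on rapidly
decaying Hankel singular values.
Systems with weak damping or transport need not have this property.
For example, a chain of $n$ first-order all-pass sections has a bidiagonal
pencil and $n$ equal Hankel singular values.

Faster methods are known for systems given by poles and residues.
Gohberg and Olshevsky \cite{GO94} solve the underlying Nehari--Takagi problem
with $O(n^{2})$ operations.
For scalar systems, Haut and Beylkin \cite{HB12} compute the required singular
vector with $O(nr^{2})$ operations.
Related interpolation problems can be solved with a nearly linear number of exact
arithmetic operations \cite{OP98}, but such a count controls neither the word
length nor the extraction of the stable part.
For banded coefficients, Lyapunov equations can be solved in nearly linear time
under separation assumptions on the spectrum \cite{MPR18}.
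To our knowledge, no subquadratic bit complexity has been proven for the HNA of
arbitrary order $r$, even for scalar systems in diagonal form.

In this paper, an algorithm of nearly linear complexity is constructed.
With high probability, it returns a stable real model of order at most $r$ with
\begin{align*}
  \norm{G - \hat{G}}_{H} \leq \varsigma_{r+1}(G) + \varepsilon.
\end{align*}
There are two main results.
In both, $L$ is the sum of $m + p$, the word length of the data, and the
logarithms of the order, of $1/\varepsilon$, of the inverse failure probability,
and of a given condition bound.
\begin{enumerate}
  \item For a stable system with $N$ given poles and rank-one residues,
    $N\poly$ bit operations suffice (Theorem~\ref{thm:modal}).
    The main step is an additive decomposition that works locally in the complex
    plane and needs no separation of the poles from each other.
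  \item For a c-stable descriptor system of bandwidth $w$, or with a given nested
    dissection of width $w$, $nw^{2}\poly$ bit operations suffice
    (Theorem~\ref{thm:main}).
    Up to the factor $\poly$, this is the cost of a single banded LU
    decomposition of $sE - A$.
\end{enumerate}
The bounds hold uniformly in $r$, and the damping enters only through its
logarithm.
For fixed $w$ they are optimal up to the factor $\poly$, since the input has to
be read.
The exponent of $L$ is large and has not been optimized, so no claim about
practical running times is made.

Section~\ref{sec:basics} fixes the assumptions and the model of computation.
Systems in modal form are treated in Section~\ref{sec:modal}.
In Section~\ref{sec:sparse}, sparse descriptor systems are brought into this form
and the complete method is summarized.
Section~\ref{sec:examples} applies the result to three classes of examples, and
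Section~\ref{sec:conclusion} concludes the paper.

%==============================================================================
\section{Mathematical Basics}
\label{sec:basics}

Matrix norms are spectral norms, $M^{*}$ is the conjugate transpose of $M$, and
$\norm{\cdot}_{\infty}$ is the supremum norm on the imaginary axis.
The proper Hankel singular values
$\varsigma_{1}(G) \geq \varsigma_{2}(G) \geq \ldots$ are the singular values of
the Hankel operator of $G_{sp}$, continued by zeros.
The Hankel semi-norm is $\norm{G}_{H} = \varsigma_{1}(G)$.
It does not depend on $G_{pol}$.
By Weyl's inequality,
\begin{align} \label{eq:weyl}
  |\varsigma_{j}(G_{1}) - \varsigma_{j}(G_{2})| \leq \norm{G_{1} - G_{2}}_{H}.
\end{align}
In particular, no stable model of order $r$ has a Hankel error below
$\varsigma_{r+1}(G)$.
Let $\Phi$ be a proper rational function without imaginary poles.
Its \emph{stable part} $\Phi_{-}$ is the sum of its principal parts in the open
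left half-plane, and it satisfies \cite{Glo84}
\begin{align} \label{eq:glover}
  \norm{\Phi_{-}}_{H} \leq \norm{\Phi}_{\infty}, \qquad
  \norm{\Phi_{-}}_{\infty} \leq 2\sum_{j \geq 1} \varsigma_{j}(\Phi_{-}).
\end{align}

The conditioning and the sparsity of \eqref{eq:desc} are measured as follows.

\begin{definition} \label{def:cond}
  Let $2 \leq R \leq K$ be powers of two.
  System \eqref{eq:desc} is \emph{$(K,R)$-conditioned} if $E$, $A$, $B$, $C$ have
  norm at most $K$, all finite eigenvalues lie in the square
  \begin{align*}
    \Omega = \{ s : -2R < \re s < 0,\ |\im s| < R \},
  \end{align*}
  and $\norm{(sE - A)^{-1}} \leq K$ holds on $\partial\Omega$.
\end{definition}

Every c-stable system is $(K,R)$-conditioned for some $K$ and $R$.
The damping, the non-normality, and the index of the pencil will influence the
cost only through $\log K$, which may grow linearly with the index.

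\begin{definition} \label{def:diss}
  A \emph{dissection of width $w \leq n$} is a rooted binary tree with $O(n/w)$
  nodes and depth $O(\log n)$, together with a partition of $\{1, \ldots, n\}$
  into sets $S_{v}$ of at most $w$ indices, one for each node $v$.
  It is required that $E_{ij} = A_{ij} = 0$ for $i \in S_{u}$, $j \in S_{v}$
  unless $u = v$ or one of the two nodes is an ancestor of the other.
\end{definition}

For a pencil of bandwidth $w$, one assigns the $w$ middle indices to the root and
recurses.
Balanced separators, padded to size $w$, give in the same way a dissection from a
tree decomposition of width less than $w$, and one of width $O(\sqrt{n})$ for
planar graphs \cite{Geo73, LT79}.

Costs are counted in bit operations on a random access machine.
The input entries are fixed-point numbers with at most $\beta$ bits.
The accuracy $\varepsilon$ and the failure probability $\delta$ lie in $(0,1/2]$
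and are taken to be powers of two.
Each of Sections~\ref{sec:modal} and~\ref{sec:sparse} specifies a size parameter
$L \geq m + p$.
A number $x > 0$ is called \emph{moderate} if $|\log x| \leq \poly$.
All moderate bounds below are a priori bounds, so the algorithms can replace them
by $2^{\pm \lceil L \rceil^{c}}$ with absolute constants $c$.
Every tolerance depends only on quantities that were fixed before it.
A randomized run that exceeds its time bound is stopped and counted as a failure.
Two groups of standard facts are used.
\begin{enumerate}
  \item[(C1)] Let a matrix of order $q$ and bandwidth $b \geq 1$ and its inverse
    have moderately bounded norms.
    Then a linear system with it can be solved to any moderate accuracy with
    $qb^{2}\poly$ bit operations by a QR decomposition.
    For a moderately bounded Hermitian matrix, $q^{3}\poly$ bit operations give,
    to any moderate accuracy, the eigenvalues and an exactly unitary eigenvector
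    matrix of a nearby Hermitian matrix.
    The classical Jacobi method with a priority queue for the pivots is
    sufficient; see \cite{GV13, Hig02}.
  \item[(C2)] Consider matrix polynomials over $\mathbb{Q}(\ii)$ whose size,
    degree, and coefficient length are $\poly$.
    Products, determinants, adjugates, and discriminants can be computed exactly
    with $\poly$ bit operations.
    At the same cost, the roots of such a scalar polynomial can be located
    relative to rational horizontal and vertical lines and approximated to any
    moderate accuracy.
    The value of another such polynomial at a root is zero or of moderate
    modulus; see \cite{Yap00}.
\end{enumerate}

%==============================================================================
\section{Hankel-Norm Approximation of Modal Systems}
\label{sec:modal}

A \emph{modal system} of order $N$ is a function
\begin{align} \label{eq:modal}
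  G(s) = \sum_{j=1}^{N} \frac{c_{j}b_{j}}{s - a_{j}}, \qquad
  \re a_{j} \leq -\alpha, \qquad
  |a_{j}|, \norm{b_{j}}, \norm{c_{j}} \leq \alpha^{-1},
\end{align}
with columns $c_{j} \in \mathbb{C}^{p}$, rows
$b_{j} \in \mathbb{C}^{1 \times m}$, and a given $\alpha \in (0,1]$.
It is called \emph{real} if the list of triples $(a_{j}, b_{j}, c_{j})$ is
invariant under conjugation.
In this case, it has a real realization of order $N$ with diagonal blocks of size
at most two.
Poles may be repeated, and minimality is not assumed.
In this section,
\begin{align*}
  L = m + p + \beta + \log_{2}\frac{N}{\alpha\varepsilon\delta},
\end{align*}
and $A = \mathrm{diag}(a_{j})$, $B$, $C$ denote the realization with rows $b_{j}$
and columns $c_{j}$.

\subsection{The Central Approximant}

The Gramians solve $AP + PA^{*} + BB^{*} = 0$ and $A^{*}Q + QA + C^{*}C = 0$, so
that
\begin{align} \label{eq:gram}
  P_{ij} = \frac{b_{i}b_{j}^{*}}{-a_{i} - \bar{a}_{j}}, \qquad
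  Q_{ij} = \frac{c_{i}^{*}c_{j}}{-\bar{a}_{i} - a_{j}}.
\end{align}
The eigenvalues of $\Pi = Q^{1/2}PQ^{1/2}$ are
$\varsigma_{1}^{2}, \ldots, \varsigma_{N}^{2}$.
For a level $\gamma > 0$ that is not a Hankel singular value, let
\begin{align} \label{eq:central}
  \begin{aligned}
    \Gamma & = QP - \gamma^{2}I, \qquad \hat{B} = \Gamma^{-1}QB, \qquad
      \hat{C} = CP,\\
    X(s) & = I + B^{*}(sI + A^{*})^{-1}\hat{B}, \qquad
      Y(s) = \hat{C}(sI + A^{*})^{-1}\hat{B}.
  \end{aligned}
\end{align}
The poles of $X$ and $Y$ are among the points $-\bar{a}_{j}$ in the right
half-plane.
For a real system, both functions have real coefficients, because they do not
change when the triples are permuted.
The fraction $YX^{-1}$ is the central suboptimal approximant of Glover's theory
\cite{Glo84}; see \cite{SCL90} for formulas without balancing.
Its properties are classical and are needed in the following form.

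\begin{lemma} \label{lem:central}
  Let $k$ be the number of Hankel singular values larger than $\gamma$.
  \begin{enumerate}
    \item On the imaginary axis, $\norm{X^{-1}} \leq 1$ and
      $\norm{G - YX^{-1}} \leq \gamma$.
    \item The function $\det X$ has at most $k$ zeros in the open left
      half-plane, counted with multiplicity.
    \item The stable part $G_{\gamma}$ of $YX^{-1}$ satisfies
      $\norm{G - G_{\gamma}}_{H} \leq \gamma$ and
      $\norm{G - G_{\gamma}}_{\infty} \leq \gamma + 2\sum_{j > k}\varsigma_{j}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  A proof that covers non-minimal realizations is given in the Appendix.
\end{proof}

\subsection{Computing with the Gramians}

A level $\gamma$ is called \emph{regular} if it is moderate and its distance from
the Hankel singular values has a moderate lower bound.
For such levels, the formulas \eqref{eq:central} can be evaluated without forming
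$P$ or $Q$.
The tools are exponential sums, as in the multipole method of \cite{YR99}, and a
sparse embedding in the spirit of \cite{CDGLP06}.

\begin{lemma} \label{lem:cauchy}
  For a regular level, $\hat{B}$ and $\hat{C}$ are moderately bounded.
  The values of $X$ and $Y$ at $N\poly$ moderately bounded points of the closed
  left half-plane can be computed to any moderate accuracy with $N\poly$ bit
  operations.
\end{lemma}

\begin{proof}
  The bounds follow from \eqref{eq:gram} and the identity
  \begin{align*}
    \Gamma^{-1} = \gamma^{-2}\bigl(Q^{1/2}(\Pi - \gamma^{2}I)^{-1}Q^{1/2}P
      - I\bigr).
  \end{align*}

  For $\re x \geq \alpha$, $\im x \geq 0$, and $\zeta = e^{-\ii\pi/4}$, it holds
  that $1/x = \int_{\R} \zeta e^{u}\exp(-\zeta xe^{u})\,du$.
  In the strip $|\im u| \leq \pi/8$, the integrand is analytic and bounded by
  $e^{\re u}\exp(-\alpha e^{\re u}/3)$.
  Hence, the trapezoidal rule with step $h$ has an error of at most
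  $6\alpha^{-1}/(e^{\pi^{2}/(4h)} - 1)$; see \cite[Theorem~5.1]{TW14}.
  Truncating it gives, for any moderate $\tau < 1/2$,
  \begin{align*}
    \Bigl| \frac{1}{x} - \sum_{l} w_{l}e^{-t_{l}x} \Bigr| \leq \tau, \qquad
    \arg t_{l} = -\frac{\pi}{4},
  \end{align*}
  with $O(\log^{2}(1/(\alpha\tau)))$ terms and moderate $|w_{l}|$, $|t_{l}|$.
  For $\im x \leq 0$, the conjugate coefficients are used.

  Now consider sums $\sum_{j} z_{j}/(x_{i} - y_{j})$ with $\re x_{i} \geq 0$ and
  $\re y_{j} \leq -\alpha$.
  After inserting dummy points and sorting, we can assume that
  $\im x_{j} = \im y_{j} = \omega_{j}$ is non-decreasing.
  For $t = t_{l}$,
  \begin{align} \label{eq:rec}
    \sum_{j \leq i} z_{j}e^{-t(x_{i} - y_{j})} = e^{-t\re x_{i}}\xi_{i}, \qquad
    \xi_{i} = e^{-\ii t(\omega_{i} - \omega_{i-1})}\xi_{i-1}
      + e^{t\re y_{i}}z_{i}, \qquad \xi_{0} = 0.
  \end{align}
  All multipliers have modulus at most one, so rounding errors accumulate only
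  additively.
  The terms with $j > i$ are given by the corresponding backward recurrences.
  This yields products with $P$ and $Q$, hence $\hat{C}$ and $QB$, within the
  stated cost.
  Once $\hat{B}$ is known, it also yields $X(s_{i})$ and $Y(s_{i})$ by the choice
  $x_{i} = -s_{i}$, $y_{j} = \bar{a}_{j}$.

  It remains to solve $\Gamma z = f$ for the $m$ columns $f$ of $QB$.
  Let $\tilde{P}$, $\tilde{Q}$ arise from \eqref{eq:gram} by inserting the
  exponential sums.
  Since $\Gamma^{-1}$ is moderately bounded, a moderate $\tau$ makes
  $(\tilde{Q}\tilde{P} - \gamma^{2}I)^{-1}$ as close to it as required.
  Sort the $a_{j}$ by their imaginary parts.
  Then the recurrences for both Gramians run along the index $j$.
  Collect $\tilde{P}z$ and all recurrence states for $\tilde{P}z$ and
  $\tilde{Q}(\tilde{P}z)$ in a vector $\xi$.
  The equation becomes
  \begin{align*}
    \mathcal{D}\xi - \mathcal{U}z = 0, \qquad
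    \mathcal{V}\xi - \gamma^{2}z = f, \qquad \text{where} \quad
    \mathcal{V}\mathcal{D}^{-1}\mathcal{U} = \tilde{Q}\tilde{P}.
  \end{align*}
  By \eqref{eq:rec}, the matrices $\mathcal{D}^{\pm 1}$, $\mathcal{U}$,
  $\mathcal{V}$ are moderately bounded.
  By block elimination, so is the inverse of the whole system.
  If unknowns and equations are grouped by $j$, the system is block tridiagonal
  with $N$ diagonal blocks of size $\poly$, and (C1) applies.
\end{proof}

\subsection{The Additive Decomposition}

The poles of $G_{\gamma}$ are zeros of $\det X$.
Their number can be of the order $N$, and they can be multiple or so sensitive
that $\poly$ digits of $X$ do not determine them.
Therefore, $X$ is perturbed at random, and the half-plane is cut into cells on
whose edges the inverse is moderately bounded.
The combination of a random perturbation with a random grid is taken from
pseudospectral shattering \cite{BGKS23}.
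The use of local polynomials of low degree follows the root finder of Moroz
\cite{Mor21}.

\begin{lemma} \label{lem:split}
  Let \eqref{eq:modal} be real, $\gamma$ regular, $k$ as in
  Lemma~\ref{lem:central}, and $\varepsilon', \delta' \in (0,1)$ moderate.
  A randomized algorithm with $N\poly$ bit operations returns, with probability
  at least $1 - \delta'$, a real modal system $\hat{G}$ of order at most $k$ with
  $\norm{G_{\gamma} - \hat{G}}_{\infty} \leq \varepsilon'$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:cauchy}, there is a moderate $M \geq 2$ that bounds
  $\norm{X} + 1$, $\norm{X'}$, and $\norm{Y}$ at all points with distance at
  least $\alpha/2$ from the $-\bar{a}_{j}$.
  There is also a moderate $R_{0} \geq 1$ with $\norm{X(s) - I} \leq 1/4$ for
  $|s| \geq R_{0}$.
  Let $\alpha_{1} = 1/(8M)$.

  \medskip\noindent\textit{Perturbation.}
  Let $X_{\mu} = X + \mu I$ and $f_{\mu} = \det X_{\mu}$, where
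  $0 \leq \mu \leq \mu_{0} = \varepsilon'/(16NM)$.
  By Lemma~\ref{lem:central}, $\norm{X_{\mu}^{-1}} \leq 2$ holds for
  $-2\alpha_{1} \leq \re s \leq 0$, and the same is true for $|s| \geq R_{0}$.
  Thus, the number of zeros of $f_{\mu}$ in the left half-plane does not depend
  on $\mu$ and is at most $k$.
  The function $YX_{\mu}^{-1} - YX^{-1}$ has McMillan degree at most $2N$ and is
  bounded by $2\mu M$ on the imaginary axis.
  So \eqref{eq:glover} gives
  \begin{align} \label{eq:pert}
    \norm{(YX_{\mu}^{-1})_{-} - G_{\gamma}}_{\infty} \leq 8NM\mu
      \leq \varepsilon'/2.
  \end{align}

  \medskip\noindent\textit{Cells.}
  For $\theta \in [1,2]$, the square
  \begin{align*}
    -\alpha_{1} - 2\theta R_{0} \leq \re s \leq -\alpha_{1}, \qquad
    |\im s| \leq \theta R_{0}
  \end{align*}
  contains all zeros of $f_{\mu}$ in the left half-plane.
  Starting with it, a square with center $c$ and side $h$ is divided into nine
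  equal squares whenever some $-\bar{a}_{j}$ has distance less than $8h$ from
  $c$.
  The final squares are called cells.
  No square with $h \leq \alpha/8$ is divided, so the depth is at most
  $d_{0} = \lceil \log_{3}(32R_{0}/\alpha) \rceil$.
  Every pole causes $O(1)$ divisions per level.
  Hence, there are $N\poly$ cells, and they are found within the stated cost by
  handing the list of nearby poles down to the subsquares.
  For every cell, the bound $M$ is valid on the disk $|s - c| \leq 4h$.
  The partition is symmetric to the real axis, and a cell that meets this axis
  has a real center.

  \medskip\noindent\textit{Random choice.}
  Let $\rho \leq \alpha_{1}$ be moderate.
  Draw $\mu$ and $\theta$ independently and uniformly from grids of spacing
  $\rho$ in $[0, \mu_{0}]$ and $[1,2]$.
  We claim that for sufficiently small $\rho$, with probability at least
  $1 - \delta'$,
  \begin{enumerate}
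    \item[(a)] $|f_{\mu}(c)| \geq \rho^{m}$ holds at the center of every cell,
      and
    \item[(b)] every zero of $f_{\mu}$ has distance at least $\rho$ from all
      edges.
  \end{enumerate}
  For fixed $\theta$, each $f_{\mu}(c)$ is a monic polynomial of degree $m$ in
  $\mu$.
  So (a) excludes at most $m$ intervals of length $2\rho$ per cell.
  Now fix $\mu$ and let $h_{0} = 2R_{0}3^{-d_{0}}$.
  The edges lie on $O(3^{d_{0}})$ lines of the form
  \begin{align*}
    \re s = -\alpha_{1} - j\theta h_{0} \quad (j \geq 0)
    \qquad \text{or} \qquad
    \im s = (j + \tfrac{1}{2})\theta h_{0} \quad (j \in \mathbb{Z}).
  \end{align*}
  The line $\re s = -\alpha_{1}$ has distance at least $\alpha_{1}$ from all
  zeros, and zeros in the right half-plane have at least this distance from all
  cells.
  Every other line moves with speed at least $h_{0}/2$ as $\theta$ varies.
  So (b) excludes $O(3^{d_{0}}N)$ intervals of length at most $4\rho/h_{0}$.
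  Both failure probabilities are thus bounded by $\rho$ times a moderate number
  that is independent of $\rho$.
  This proves the claim.

  \medskip\noindent\textit{Lower bound on the edges.}
  Fix a cell.
  Since $|f_{\mu}| \leq M^{m}$ for $|s - c| \leq 4h$, Jensen's formula and (a)
  show that $f_{\mu}$ has at most $\Lambda = m\log_{2}(M/\rho)$ zeros in the disk
  $|s - c| < 2h$.
  Divide $f_{\mu}$ by the Blaschke factors of this disk for these zeros.
  The quotient $g$ has no zeros there, $|g| \leq M^{m}$, and
  $|g(c)| \geq \rho^{m}$.
  Harnack's inequality for $\log(M^{m}/|g|)$ gives $|g| \geq (\rho/M)^{3m}$ for
  $|s - c| \leq h$.
  On this smaller disk, the Blaschke factor of a zero $s_{0}$ has modulus at
  least $|s - s_{0}|/(3h)$.
  With (b) and $h \leq 4R_{0}$, we obtain
  \begin{align} \label{eq:edge}
    |f_{\mu}(s)| \geq \Bigl(\frac{\rho}{M}\Bigr)^{3m}
      \Bigl(\frac{\rho}{12R_{0}}\Bigr)^{\Lambda}
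  \end{align}
  on the edges of the cell.
  The right-hand side is moderate because $\Lambda \leq \poly$.
  By Cramer's rule, $X_{\mu}^{-1}$ is moderately bounded on all edges.

  \medskip\noindent\textit{Local polynomials.}
  In each cell, interpolate $X_{\mu}$ and $Y$ at $d$ equispaced points of the
  circle $|s - c| = h/2$.
  The Taylor series on $|s - c| \leq 4h$ shows that the error in the cell is at
  most $3M4^{-d}$.
  Errors in the samples are amplified by at most $2^{d}$.
  So for any moderate $\tau$, Lemma~\ref{lem:cauchy} provides, for all cells at
  once, matrix polynomials $X_{c}$, $Y_{c}$ as in (C2) that are within $\tau$ of
  $X_{\mu}$, $Y$ in the cell.
  For real $c$ we take the real parts of the coefficients.
  Cells in the lower half-plane are from now on treated as mirror images.

  We can also arrange that $\det X_{c}$ has only simple zeros.
  Let $\Delta(s)$ be diagonal with monic entries of degree $d$ whose roots are,
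  all together, $1, \ldots, md$.
  The discriminant of $\det(X_{c} + \lambda\Delta)$ with respect to $s$ is a
  polynomial in $\lambda$ of degree less than $2m^{2}d$, and it is non-zero for
  large $\lambda$.
  Hence, one of any $2m^{2}d$ positive values of $\lambda$ is suitable.
  These values are chosen moderate and so small that the errors stay below
  $2\tau$.

  \medskip\noindent\textit{Assembly.}
  Let $\hat{G}$ be the sum, over all cells, of the principal parts of
  $Y_{c}X_{c}^{-1}$ in the cell.
  For small moderate $\tau$, \eqref{eq:edge} and Rouch\'e's theorem show that
  $\det X_{c}$ and $f_{\mu}$ have equally many zeros in the cell.
  A zero $s_{0}$ of $\det X_{c}$ contributes the term
  \begin{align*}
    \frac{Y_{c}(s_{0})\operatorname{adj}X_{c}(s_{0})}{(\det X_{c})'(s_{0})}
      \cdot \frac{1}{s - s_{0}},
  \end{align*}
  and the adjugate of a singular matrix has rank at most one.
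  So $\hat{G}$ is real and has order at most $k$.
  For $\re s \geq 0$, Cauchy's formula gives
  \begin{align*}
    \hat{G}(s) - (YX_{\mu}^{-1})_{-}(s) = \sum_{\text{cells}} \frac{1}{2\pi\ii}
      \oint \frac{Y_{c}(z)X_{c}(z)^{-1} - Y(z)X_{\mu}(z)^{-1}}{s - z}\,dz.
  \end{align*}
  Here $|s - z| \geq \alpha_{1}$, and by \eqref{eq:edge} the numerators are
  bounded by $\tau$ times a moderate number independent of $\tau$.
  A moderate $\tau$ therefore makes the sum smaller than $\varepsilon'/4$.
  Finally, each non-zero residue is factored into one of its columns and a
  multiple of one of its rows.
  By (C2), the poles and these factors can be rounded, in conjugate pairs, with
  total error $\varepsilon'/4$ at the cost $\poly$ per cell.
  The poles stay in $\re s \leq -\alpha_{1}/2$.
  Together with \eqref{eq:pert}, this proves the lemma.
\end{proof}

\subsection{Choice of the Level}

A regular level close to $\varsigma_{r+1}$ can be found by bisection on a
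randomly shifted grid.
This gives the first main result.

\begin{theorem} \label{thm:modal}
  Let a real modal system \eqref{eq:modal} and an integer $0 \leq r \leq N$ be
  given, and let $L = m + p + \beta + \log_{2}(N/(\alpha\varepsilon\delta))$.
  A randomized algorithm with $N\poly$ bit operations returns, with probability
  at least $1 - \delta$, a number $\gamma$ with
  $|\gamma - \varsigma_{r+1}(G)| \leq \varepsilon$ and a stable real modal system
  $\hat{G}$ of order $\hat{r} \leq r$ with
  \begin{align*}
    \norm{G - \hat{G}}_{H} \leq \varsigma_{r+1}(G) + \varepsilon, \qquad
    \norm{G - \hat{G}}_{\infty} \leq \varsigma_{r+1}(G)
      + 2\sum_{j > \hat{r}} \varsigma_{j}(G) + \varepsilon.
  \end{align*}
\end{theorem}

\begin{proof}
  Let $\varepsilon' = \varepsilon/4$ and
  $\gamma_{i} = (i + \vartheta)\varepsilon'$ for $i = 0, \ldots, i_{*}$, where
  $i_{*} = \lceil N\alpha^{-3}/\varepsilon' \rceil$.
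  The offset $\vartheta$ is drawn uniformly from a dyadic grid of spacing $\rho$
  in $[1,2)$.
  A fixed Hankel singular value is within $\rho\varepsilon'$ of some $\gamma_{i}$
  with probability at most $3\rho$.
  For a moderate $\rho \leq \delta/(6N)$, all levels are therefore regular with
  probability at least $1 - \delta/2$.

  An index $i$ is tested by running Lemma~\ref{lem:split} at $\gamma_{i}$, and it
  is accepted if the resulting order is at most $r$.
  There will be $O(L)$ tests, and $\delta'$ is chosen such that all of them
  succeed with probability at least $1 - \delta/2$.
  The index $i_{*}$ is accepted, since
  $\varsigma_{1} \leq \norm{G}_{\infty} \leq N\alpha^{-3} < \gamma_{i_{*}}$.
  Bisection finds an accepted index $i$ such that $i = 0$ or $i - 1$ was
  rejected.
  In the second case, more than $r$ Hankel singular values exceed
  $\gamma_{i-1}$.
  In both cases, $\gamma = \gamma_{i} \leq \varsigma_{r+1} + 2\varepsilon'$.
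  The error bounds for the model computed at this level follow from
  Lemmas~\ref{lem:central} and~\ref{lem:split}, because $\hat{r} \leq k$.
  Finally, \eqref{eq:weyl} gives
  $\varsigma_{r+1} \leq \norm{G - \hat{G}}_{H} \leq \gamma + \varepsilon'$.
\end{proof}

%==============================================================================
\section{Application to Sparse Descriptor Systems}
\label{sec:sparse}

We return to \eqref{eq:desc}.
The system is assumed to be $(K,R)$-conditioned, and $K$, $R$, and a dissection
of width $w$ are part of the input.
In this section,
\begin{align} \label{eq:L}
  L = m + p + \beta + \log_{2}\frac{nK}{\varepsilon\delta}.
\end{align}
The aim is to approximate $G_{sp}$ by a modal system of order $n\poly$.
Its poles will be quadrature nodes.
The eigenvalues of the pencil, which can be defective, are never computed.

\subsection{A Formulation without Spectral Projectors}

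Let $\alpha_{0} = 1/(2K^{2})$.
While $\partial\Omega$ is moved to the left by up to $\alpha_{0}$, the resolvent
on it stays bounded by $2K$.
So the contour $\mathcal{C} = \partial\Omega - \alpha_{0}$ encloses all finite
eigenvalues, and
\begin{align} \label{eq:contour}
  G_{sp}(s) = \frac{1}{2\pi\ii}\oint_{\mathcal{C}} \frac{G(z) - D}{s - z}\,dz,
  \qquad \re s \geq 0.
\end{align}
The polynomial part drops out of this integral.

Each of the four sides of $\mathcal{C}$ is treated separately.
It is parametrized by an affine function $z(t)$, $t \in [-1,1]$.
Principal submatrices of $Z(t) = z(t)E - A$ may be singular.
To avoid this, choose a power of two $\eta = 2^{-O(L)}$ with
$\eta \leq \min\{1/(8K^{5}), \varepsilon\alpha_{0}/(8R)\}$ and set, for real $t$,
\begin{align} \label{eq:aug}
  F(t) = F^{0} + tF^{1} = \begin{bmatrix} \eta I & -Z(t)^{*} \\ Z(t) & \eta I
    \end{bmatrix}, \qquad
  \cB = \begin{bmatrix} C^{T} & 0 \\ 0 & B \end{bmatrix}.
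\end{align}
The upper right block of $\cB^{*}F^{-1}\cB$ is
$C(I + \eta^{2}(Z^{*}Z)^{-1})^{-1}Z^{-1}B$.
It differs from $G(z(t)) - D$ by at most $8\eta^{2}K^{5} \leq \eta$.

Let $\kappa = 2^{O(L)}$ be a power of two that exceeds $2^{L}$, $1/\eta$,
$\norm{F^{0}} + \norm{F^{1}} + \norm{\cB}$, and a sufficiently large absolute
constant.
A pair $(F, \cB)$ of any size is called \emph{admissible} if
\begin{align*}
  F(t) + F(t)^{*} = 2\eta I \quad (t \in \R), \qquad
  \norm{F^{0}} + \norm{F^{1}} \leq \kappa, \qquad \norm{\cB} \leq \kappa.
\end{align*}
Its \emph{response} $U(t) = F(t)^{-1}\cB$ satisfies $\norm{U} \leq \kappa^{2}$
and $\norm{U'} \leq \kappa^{4}$ on $\R$, since $\norm{F^{-1}} \leq \kappa$.
If $V$ has orthonormal columns, the compression $(V^{*}FV, V^{*}\cB)$ is
admissible, too.
For its response $\tilde{U}$ and $t \in [-1,1]$,
\begin{align} \label{eq:cea}
  \norm{U - V\tilde{U}}
    = \norm{(I - V(V^{*}FV)^{-1}V^{*}F)(I - VV^{*})U}
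    \leq (1 + \kappa^{2})\norm{(I - VV^{*})U}.
\end{align}

\subsection{Responses on Frequency Windows}

On all of $[-1,1]$, a response can have full numerical rank.
The next lemma shows that this rank is distributed over the subintervals, apart
from a small amount per interval.
The proof counts dimensions by a trace, as in Landau's work on bandlimited
functions \cite{Lan67}.
For an interval $J$, the concentric interval of twice the length is denoted by
$2J$.

\begin{lemma} \label{lem:rank}
  Let $(F, \cB)$ be admissible of order $q$, let $\cB$ have at most $\ell$
  columns, and let $0 < \tau < 1$ and $4^{d} \geq 16\kappa^{8}\tau^{-3}$.
  There is an absolutely continuous measure $\nu$ on $[-1,1]$ of mass at most $q$
  with the following property.
  If $J \subseteq [-1,1]$ is a closed interval and $\mathcal{Y}$ a subspace with
  \begin{align*}
    \max_{t \in J}\norm{y^{*}U(t)} > \tau\norm{y}
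    \quad \text{for all } y \in \mathcal{Y} \setminus \{0\},
  \end{align*}
  then $\dim\mathcal{Y} \leq \ell d + 2\nu(2J)$.
  If in addition $|J| \leq \kappa^{-2}$, then $\dim\mathcal{Y} \leq \ell d$.
\end{lemma}

\begin{proof}
  The row functions $f_{y} = y^{*}U$ form a subspace $\mathcal{K}$ of
  $L^{2}(-1,1)$ of dimension at most $q$.
  Let $\nu$ have the density $\sum_{i}\norm{\varphi_{i}(t)}^{2}$, where
  $(\varphi_{i})$ is an orthonormal basis of $\mathcal{K}$.
  This density does not depend on the basis.
  For the midpoint $c$ of $J$, it holds that
  \begin{align*}
    U(t) - U(c) = -(t - c)F(c)^{-1}F^{1}U(t).
  \end{align*}
  So $f_{y}(c) = 0$ implies $f_{y} = (t - c)f_{y'}$ with
  $\norm{y'} \leq \kappa^{2}\norm{y}$.
  Let $\mathcal{Y}_{0}$ consist of those $y \in \mathcal{Y}$ for which $f_{y}$
  has a zero of order at least $d$ at $c$.
  Its codimension in $\mathcal{Y}$ is at most $\ell d$.
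  If $|J| \leq \kappa^{-2}$, then $d$ divisions give
  $\norm{f_{y}} \leq 2^{-d}\kappa^{2}\norm{y} \leq \tau\norm{y}$ on $J$ for
  $y \in \mathcal{Y}_{0}$, so that $\mathcal{Y}_{0} = \{0\}$.

  Otherwise, consider $g_{y} = (|J|/(t - c))^{d}f_{y} \in \mathcal{K}$ for a unit
  vector $y \in \mathcal{Y}_{0}$.
  We have $\norm{g_{y}} \geq 2^{d}\norm{f_{y}}$ on $J$ and
  $\norm{g_{y}} \leq \norm{f_{y}}$ outside $2J$.
  Moreover, $\norm{f_{y}} \geq \tau/2$ on a part of $J$ of length
  $\tau/(2\kappa^{4})$.
  Therefore,
  \begin{align*}
    \int_{J}\norm{g_{y}}^{2}\,dt \geq \frac{4^{d}\tau^{3}}{8\kappa^{4}}
      \geq 2\kappa^{4} \geq \int_{[-1,1] \setminus 2J}\norm{g_{y}}^{2}\,dt.
  \end{align*}
  Thus, $\mathcal{K}$ has a subspace of dimension $\dim\mathcal{Y}_{0}$ whose
  elements have at least half of their squared norm in $2J$.
  Extending an orthonormal basis of it to $\mathcal{K}$ gives
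  $\nu(2J) \geq \frac{1}{2}\dim\mathcal{Y}_{0}$.
\end{proof}

The dominant subspace of a response on $J$ is obtained from the Gramian
\begin{align} \label{eq:wingram}
  W = \kappa^{-4}\sum_{i=1}^{\kappa^{4}} U(t_{i})U(t_{i})^{*},
\end{align}
where the $t_{i}$ are the zeros of the Chebyshev polynomial of degree
$\kappa^{4}$ on $J$.
These nodes are dense enough to resolve every resonance, but they are too many to
be visited.
Instead, the sum is evaluated by the arithmetic-harmonic mean iteration, which is
known from the matrix geometric mean; see \cite{Ian16}.

\begin{lemma} \label{lem:gram}
  Let $(F, \cB)$ be admissible of order $q$ with at most $\ell$ columns in $\cB$.
  Then $W$ can be computed to any moderate accuracy with $(q + \ell)^{3}\poly$
  bit operations, and small errors in the data are amplified by at most
  $\kappa^{O(L)}$.
  Every unit vector $y$ satisfies
  \begin{align} \label{eq:sample}
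    \max_{t \in J}\norm{y^{*}U(t)} \leq \sqrt{2}\,\kappa^{2}(y^{*}Wy)^{1/2}
      + e^{-\kappa}.
  \end{align}
\end{lemma}

\begin{proof}
  Let $t = t(x)$ map $[-1,1]$ affinely onto $J$, and define
  \begin{align*}
    \Phi_{0}(x) = M_{0} + xN_{0} = \begin{bmatrix} F(t) & -\kappa^{-3}\cB\cB^{*}
      \\ 0 & F(t)^{*} \end{bmatrix}.
  \end{align*}
  The upper right block of $\Phi_{0}^{-1}$ is $\kappa^{-3}UU^{*}$.
  The Hermitian part of $\Phi_{0}$ is at least $I/(2\kappa)$, and
  $\norm{\Phi_{0}} \leq 2\kappa$.
  So $\Phi_{0}^{-1}$ has norm at most $2\kappa$ and Hermitian part at least
  $I/(8\kappa^{3})$.
  Let $\Phi_{j}(x) = M_{j} + xN_{j}$ be given by
  \begin{align*}
    N_{j+1} = -\tfrac{1}{2}N_{j}M_{j}^{-1}N_{j}, \qquad
    M_{j+1} = M_{j} + N_{j+1}.
  \end{align*}
  Then $\Phi_{j+1}(2x^{2} - 1) = \Phi_{j}(x)M_{j}^{-1}\Phi_{j}(-x)$, which means
  \begin{align*}
    \Phi_{j+1}(2x^{2} - 1)^{-1}
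      = \tfrac{1}{2}\bigl(\Phi_{j}(x)^{-1} + \Phi_{j}(-x)^{-1}\bigr).
  \end{align*}
  By induction, every $\Phi_{j}(x)^{-1}$ with $x \in [-1,1]$ exists and is an
  average of values of $\Phi_{0}^{-1}$.
  Hence, $\norm{\Phi_{j}^{-1}} \leq 2\kappa$ and
  $\norm{\Phi_{j}} \leq 8\kappa^{3}$ hold for all $j$, and each step amplifies
  errors by at most $\kappa^{O(1)}$.
  The matrix $M_{j}^{-1}$ is the average over the zeros of the Chebyshev
  polynomial of degree $2^{j}$.
  So $4\log_{2}\kappa = O(L)$ steps give $W$.

  Within distance $1/(2\kappa^{2})$ of $\R$, the function $U$ is analytic and
  bounded by $2\kappa^{2}$.
  By Bernstein's estimate \cite[Theorem~8.2]{Tre13}, it is approximated on $J$ by
  a polynomial of degree less than $\kappa^{4}$ with error at most
  $8\kappa^{4}e^{-\kappa^{2}/4}$.
  By the discrete orthogonality of the Chebyshev polynomials, the maximum of such
  a polynomial on $J$ is at most $\sqrt{2}\kappa^{2}$ times its root mean square
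  over the $t_{i}$.
  Combining both facts gives \eqref{eq:sample}.
\end{proof}

\subsection{Nested Dissection on Frequency Windows}

The substructures of the dissection are now reduced from the leaves upwards, as
in multilevel substructuring \cite{BL04}.
In contrast to that method, each substructure receives one small model per
frequency window, and the windows shrink while the substructures grow.

\begin{lemma} \label{lem:sweep}
  With $nw^{2}\poly$ bit operations, one can compute a partition of $[-1,1]$ into
  $n\poly$ dyadic intervals $J$ and functions
  $g_{J}(t) = C_{J}(F_{J}^{0} + tF_{J}^{1})^{-1}B_{J}$ of order and word length
  $\poly$ such that
  \begin{align*}
    \norm{G(z(t)) - D - g_{J}(t)} \leq 3\eta, \qquad t \in J.
  \end{align*}
  The pencils are non-singular within distance $1/(2\kappa^{2})$ of $[-1,1]$.
\end{lemma}

\begin{proof}
  Replacing every index $i$ by the pair $i$, $n + i$ turns the given dissection
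  into one of $F$.
  Let $T_{v}$ be the set of all indices in the subtree of $v$, and let
  $F_{v} = F[T_{v}, T_{v}]$.
  Let $\cB_{v}$ consist of the rows $T_{v}$ of $\cB$ and of those columns of
  $F^{0}$ and $F^{1}$ that belong to proper ancestors of $v$.
  The pair $(F_{v}, \cB_{v})$ is admissible, and its response is called $U_{v}$.
  All nodes get the same bound $\ell_{v} = O(wL)$, $\ell_{v} \geq 2w$, for the
  number of columns of $\cB_{v}$.
  Above the root, a chain of nodes with $S_{v} = \emptyset$ is added.
  If $u$ is the child of such a node, then
  $\ell_{v} = \max\{m + p, \lceil \ell_{u}/2 \rceil\}$, and the chain ends when
  $m + p$ is reached.
  On the chain, $(F_{v}, \cB_{v}) = (F, \cB)$.
  Leaves have height $1$, and the top node has height $h_{*} = O(L)$.
  Set
  \begin{align*}
    \tau_{h} = \kappa^{9(h - h_{*}) - 5}, \qquad
    d = \lceil \log_{4}(16\kappa^{8}\tau_{0}^{-3}) \rceil = O(L^{2}).
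  \end{align*}
  Since $\kappa \geq 2^{L}$ is large, $e^{-\kappa} \leq \tau_{0}$ holds.

  A \emph{local model} for $(v, J)$ with error $\tau$ is a compression
  $(V^{*}F_{v}V, V^{*}\cB_{v})$ with $\norm{(I - VV^{*})U_{v}} \leq \tau$ on $J$.
  The matrix $V$ is never formed.
  For every node $v$ of height $h$, we construct a dyadic partition of $[-1,1]$
  and local models with error $\tau_{h}$ and order at most $2\ell_{v}d$.

  \medskip\noindent\textit{Merging.}
  Let $J$ be an interval of the common refinement of the children's partitions;
  for a leaf, $J = [-1,1]$.
  Let $V$ be block diagonal, with the children's matrices $V_{u}$ and the
  identity on $S_{v}$.
  The compression by $V$ has order $O(\ell_{v}d)$ and can be assembled from the
  stored data.
  Indeed, different children are not coupled, the coefficients of
  $V_{u}^{*}F[T_{u}, S_{v}]$ are columns of $V_{u}^{*}\cB_{u}$, and the opposite
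  blocks are their negative conjugate transposes.
  The rows $T_{u}$ of $F_{v}U_{v} = \cB_{v}$ read
  \begin{align*}
    F_{u}U_{v}[T_{u}] = \cB_{v}[T_{u}] - F[T_{u}, S_{v}]U_{v}[S_{v}]
      = \cB_{u}\Xi(t), \qquad \norm{\Xi(t)} \leq 1 + 2\kappa^{2}.
  \end{align*}
  So $U_{v}[T_{u}] = U_{u}\Xi$, and the merged model has error at most
  $\kappa^{3}\tau_{h-1}$.
  By \eqref{eq:cea}, its response $\tilde{U}$ satisfies
  \begin{align} \label{eq:merge}
    \norm{U_{v} - V\tilde{U}} \leq \sigma := \kappa^{6}\tau_{h-1}
      \quad \text{on } J.
  \end{align}

  \medskip\noindent\textit{Bisection or compression.}
  Compute the Gramian \eqref{eq:wingram} of $\tilde{U}$ on $J$.
  Let $V'$ contain its orthonormal eigenvectors for the eigenvalues above
  $9\sigma^{2}$.
  Only the following weaker properties are used: for unit vectors $y$,
  \begin{align} \label{eq:thresh}
    y^{*}Wy > 4\sigma^{2} \ \text{ if } y \in \operatorname{range}V', \qquad
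    y^{*}Wy \leq 16\sigma^{2} \ \text{ if } y \perp \operatorname{range}V'.
  \end{align}
  If $V'$ has more than $2\ell_{v}d$ columns, then $J$ is bisected and both
  halves are treated with the same merged model.
  Otherwise, the merged model is compressed by $V'$.
  By \eqref{eq:sample}, \eqref{eq:merge}, and \eqref{eq:thresh}, the error
  belonging to $VV'$ is at most
  $\sigma + 4\sqrt{2}\kappa^{2}\sigma + e^{-\kappa} \leq \kappa^{3}\sigma
  = \tau_{h}$, as required.

  \medskip\noindent\textit{Cost.}
  By \eqref{eq:merge} and \eqref{eq:thresh}, every unit vector $y$ in the range
  of $VV'$ satisfies $\max_{J}\norm{y^{*}U_{v}} > \sigma \geq \tau_{0}$.
  Let $\nu_{v}$ be the measure of Lemma~\ref{lem:rank} for the exact pair
  $(F_{v}, \cB_{v})$.
  An interval is then bisected only if $|J| > \kappa^{-2}$ and
  $\nu_{v}(2J) > \ell_{v}d/2$.
  For each of the $O(L)$ possible lengths, the intervals $2J$ cover almost every
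  point at most twice.
  So there are $O(L|T_{v}|/\ell_{v})$ bisections at $v$.
  The nodes $u$ in the subtree of $v$ satisfy $\ell_{u} \geq \ell_{v}$ and
  $\sum_{u}|T_{u}| = O(L|T_{v}|)$.
  Hence, $O(1 + L^{2}|T_{v}|/\ell_{v})$ intervals are treated at $v$.
  Each costs $\ell_{v}^{3}\poly$ by Lemma~\ref{lem:gram} and (C1).
  There are $O(n/w + L)$ nodes, and the total is
  \begin{align*}
    \sum_{v}\bigl(\ell_{v}^{3} + |T_{v}|\ell_{v}^{2}\bigr)\poly = nw^{2}\poly.
  \end{align*}

  \medskip\noindent\textit{Rounding.}
  In finite precision, $V'$ is defined by the selected columns of the exactly
  unitary matrix in (C1).
  The stored matrices are then perturbations of exact compressions.
  These perturbations grow by a factor $\kappa^{O(1)}$ per height, and they enter
  $W$ with a factor $\kappa^{O(L)}$.
  A working precision $\kappa^{-O(L)}$ therefore keeps the errors in the stored
  matrices and the backward errors in $W$ below $\tau_{0}^{2}$.
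  Then \eqref{eq:thresh} holds for the exact Gramian of the exact merged
  compression, and the analysis above is unchanged.

  At the top node, there are $n\poly$ models of order at most $2(m + p)d$.
  By \eqref{eq:cea}, the function $\cB^{*}V(V^{*}FV)^{-1}V^{*}\cB$ is within
  $\kappa(1 + \kappa^{2})\tau_{h_{*}} \leq \eta$ of $\cB^{*}F^{-1}\cB$ on $J$.
  Its upper right block, formed with the stored matrices, is taken as $g_{J}$.
  Rounding and the regularization \eqref{eq:aug} each add at most $\eta$.
  Within distance $1/(2\kappa^{2})$ of $[-1,1]$, the smallest singular value of
  an admissible pencil is at least $1/(2\kappa)$, which gives the last claim.
\end{proof}

\subsection{The Complete Method}

The windows can be much longer than the distance $\alpha_{0}$ between
$\mathcal{C}$ and the imaginary axis.
Therefore, the pieces of \eqref{eq:contour} are moved away from this axis before
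a quadrature rule is applied.

\begin{theorem} \label{thm:tomodal}
  Let \eqref{eq:desc} be $(K,R)$-conditioned with a given dissection of width
  $w$, and let $L$ be as in \eqref{eq:L}.
  A deterministic algorithm with $nw^{2}\poly$ bit operations computes a real
  modal system $G_{N}$ of order $N \leq n\poly$, with moderate $\alpha$ and word
  length $\poly$, such that $\norm{G_{sp} - G_{N}}_{\infty} \leq \varepsilon$.
\end{theorem}

\begin{proof}
  Replacing $G - D$ in \eqref{eq:contour} by the functions $g_{J}$ changes the
  integral by at most $4R\eta/\alpha_{0} \leq \varepsilon/2$.
  It suffices to approximate the contribution of one $J$ to any moderate
  accuracy, with $\poly$ poles and at the cost $\poly$.

  Let $\chi(t) = \det(F_{J}^{0} + tF_{J}^{1})$ have degree at most $q$.
  Bisect $J$ until, on each piece $J'$, the Taylor coefficients at the midpoint
  satisfy $|\chi_{j}||J'|^{j} \leq 3^{-j}|\chi_{0}|$ for all $j \geq 1$.
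  This test is passed if all roots have distance at least $3q|J'|$ from the
  midpoint.
  So $O(q^{2})$ intervals of each of $O(L)$ lengths are bisected.
  On the disk of radius $|J'|$ around the midpoint, $|\chi| \geq |\chi_{0}|/2$
  holds, and $|\chi_{0}|$ is moderate.
  Hence, $g_{J}$ is moderately bounded there, and a Taylor polynomial of degree
  $\poly$ approximates it on $J'$ to the required accuracy.
  Write this polynomial as $\psi(z)$ in the variable $z$.

  For $\re s \geq 0$, the integral of $\psi(z)/(s - z)$ over
  $z(J') = [z_{1}, z_{2}]$ equals the integral over the polygon through $z_{1}$,
  $z_{1} - 2R$, $z_{2} - 2R$, $z_{2}$.
  On this polygon, $\psi$ is moderately bounded.
  By geometric grading, the polygon is cut into $O(L)$ segments, each at most
  half as long as its distance from the imaginary axis.
  On a segment, take equidistant nodes $a_{1}, \ldots, a_{d'}$ with Lagrange
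  polynomials $l_{j}$.
  Then
  \begin{align*}
    \Bigl| \frac{1}{s - z} - \sum_{j=1}^{d'}\frac{l_{j}(z)}{s - a_{j}} \Bigr|
      = \frac{1}{|s - z|}\prod_{j=1}^{d'}\frac{|z - a_{j}|}{|s - a_{j}|}
      \leq \frac{2^{-d'}}{\alpha_{0}}.
  \end{align*}
  So $d' = \poly$ nodes suffice.
  They satisfy $\re a_{j} \leq -\alpha_{0}$, and the residues
  $(2\pi\ii)^{-1}\int\psi l_{j}\,dz$ are moderately bounded and computable by
  (C2).
  Each residue is split into its $m$ columns, and the data are rounded.
  Finally, the sum $\tilde{G}$ of all terms is replaced by
  $\frac{1}{2}(\tilde{G}(s) + \overline{\tilde{G}(\bar{s})})$.
  This doubles the order, makes the system real, and does not increase the error.
\end{proof}

The properties of the resulting approximation are collected in the main theorem.

\begin{theorem} \label{thm:main}
  Let \eqref{eq:desc} be a real c-stable descriptor system that is
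  $(K,R)$-conditioned.
  Let $K$, $R$, a dissection of width $w$, and an integer $0 \leq r \leq n$ be
  given, and let $L = m + p + \beta + \log_{2}(nK/(\varepsilon\delta))$.
  A randomized algorithm with $nw^{2}\poly$ bit operations returns a number
  $\gamma$ and a system $\hat{G}$ that have, with probability at least
  $1 - \delta$, the following properties:
  \begin{enumerate}
    \item $\hat{G}$ is a stable real modal system of order $\hat{r} \leq r$.
    \item It holds that $|\gamma - \varsigma_{r+1}(G)| \leq \varepsilon$, and the
      Hankel error is optimal up to $\varepsilon$,
      \begin{align*}
        \varsigma_{r+1}(G) \leq \norm{G - \hat{G}}_{H}
          \leq \varsigma_{r+1}(G) + \varepsilon.
      \end{align*}
    \item The uniform error of the strictly proper part satisfies
      \begin{align*}
        \norm{G_{sp} - \hat{G}}_{\infty} \leq \varsigma_{r+1}(G)
          + 2\sum_{j > \hat{r}}\varsigma_{j}(G) + \varepsilon.
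      \end{align*}
  \end{enumerate}
\end{theorem}

\begin{proof}
  Apply Theorem~\ref{thm:tomodal} with the accuracy
  $\tau = 2^{-c\lceil L \rceil}$.
  The order is then $N \leq n(cL)^{O(1)}$, so that
  $(2N + 2)\tau \leq \varepsilon/2$ holds for a large absolute constant $c$.
  Now apply Theorem~\ref{thm:modal} to $G_{N}$ with the order $\min\{r, N\}$ and
  the accuracy $\varepsilon/2$.
  Its size parameter is $\poly$, so this costs $n\poly$ bit operations.
  By \eqref{eq:weyl} and \eqref{eq:glover},
  $|\varsigma_{j}(G_{N}) - \varsigma_{j}(G)| \leq \tau$ for all $j$, and $G_{N}$
  has at most $N$ non-zero Hankel singular values.
  Passing from $G_{N}$ to $G_{sp}$ therefore increases each bound of
  Theorem~\ref{thm:modal} by at most $(2N + 2)\tau$.
  The lower bound is \eqref{eq:weyl}.
\end{proof}

If $\varsigma_{r} > \varsigma_{r+1} + \varepsilon$, then part~2 forces
$\hat{r} = r$.
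The function $\hat{G} + G_{pol}$ then satisfies, up to $\varepsilon$, both error
bounds of the generalized HNA in \cite{BW20}.
The exact polynomial part is not computed by the method.
With the center $z_{0}$ of $\mathcal{C}$, the Taylor coefficients of
$G_{pol} - D$ at $z_{0}$ are
$(2\pi\ii)^{-1}\oint_{\mathcal{C}}(G(z) - D)(z - z_{0})^{-j-1}\,dz$, so they can
be approximated from the same polynomials $\psi$ if they are needed.
Algorithm~\ref{alg:hna} lists the steps.

\begin{algorithm}[ht]
  \caption{Hankel-Norm Approximation of a Sparse Descriptor System}
  \label{alg:hna}
  \begin{algorithmic}[1]
    \State For each side of $\mathcal{C}$, form the pair \eqref{eq:aug}.
    \State From the leaves upwards, merge the local models and compute their
      Gramians \eqref{eq:wingram}. Bisect the window if the numerical rank is too
      large, and compress otherwise.
    \State Integrate the local models in \eqref{eq:contour} to obtain the modal
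      system $G_{N}$.
    \For{each level $\gamma$ of a bisection on a randomly shifted grid}
      \State Compute $\hat{B}$ and $\hat{C}$ in \eqref{eq:central} by the
        recurrences \eqref{eq:rec} and a banded solve.
      \State Draw $\mu$ and $\theta$, build the cells, and interpolate
        $X + \mu I$ and $Y$ in each of them.
      \State Add the principal parts of the local fractions. Accept if there are
        at most $r$ terms.
    \EndFor
    \State Return the smallest accepted level and its model.
  \end{algorithmic}
\end{algorithm}

%==============================================================================
\section{Examples}
\label{sec:examples}

The assumptions of Theorem~\ref{thm:main} are now examined for three classes of
systems.

\subsection{A Weakly Damped Mass-Spring System}

One of the test problems in \cite{BW20} is a chain of masses whose ends are
rigidly connected,
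\begin{align*}
  M\ddot{q}(t) + D_{0}\dot{q}(t) + K_{0}q(t) + g^{T}\lambda(t) = B_{0}u(t),
  \qquad gq(t) = 0, \qquad y(t) = C_{0}q(t).
\end{align*}
Here, $M$, $D_{0}$, $K_{0}$ are symmetric and tridiagonal, and
$g = [1, 0, \ldots, 0, -1]$.
The first-order form has index three.
It is banded after removing the multiplier $\lambda$, so there is a dissection of
width $O(1)$.

Let the eigenvalues of the three matrices lie in $[1/\Lambda, \Lambda]$, and let
$\norm{B_{0}}, \norm{C_{0}} \leq \Lambda$, with $\Lambda \geq 2$.
A system with $sE - A$ reduces to one with the compression of
$s^{2}M + sD_{0} + K_{0}$ to $\ker g$.
The remaining unknowns follow by substitutions whose norms are polynomial in
$\Lambda$ and $|s|$.
For $s = \ii\omega$, the compression has smallest singular value at least
$1/(2\Lambda^{2})$.
This is seen from its real part if $|\omega| \leq 1/(2\Lambda)$ and from its
imaginary part otherwise.
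For $|s| \geq 4\Lambda^{2}$, the mass term dominates.
So the system is $(K,R)$-conditioned with $K = \Lambda^{O(1)}$.
For fixed $m$ and $p$, the HNA of any order thus costs
$n(\beta + \log(n\Lambda/(\varepsilon\delta)))^{O(1)}$ bit operations.
This is still nearly linear if the damping decreases like a power of $1/n$.

\subsection{Semi-Discretized Partial Differential Equations}

Local stencils on square and cubic grids, with or without algebraic constraints,
have dissections of width $O(n^{1/2})$ and $O(n^{2/3})$, respectively.
For c-stable systems of this kind, the costs are $n^{2}\poly$ and $n^{7/3}\poly$.
For diffusive problems such as the Stokes equation, the low-rank method of
\cite{BW20} remains preferable.
The new bounds are relevant for weakly damped waves, where the numerical rank of
the Gramians can be proportional to $n$.

\subsection{Finite Impulse Responses}

The classical problem of \cite{AAK71} for finitely many Markov parameters is a
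special case.

\begin{corollary}
  Let $h_{1}, \ldots, h_{q} \in \R^{p \times m}$ have $\beta$-bit entries, let
  $h_{j} = 0$ for $j > q$, and let $\varsigma_{j}$ be the singular values of the
  infinite matrix $H = [h_{i+j-1}]_{i,j \geq 1}$.
  Put $L = m + p + \beta + \log_{2}(q/(\varepsilon\delta))$.
  For any $r \leq qm$, one can compute with $q\poly$ bit operations, and with
  probability at least $1 - \delta$, the poles and residues of a real infinite
  block Hankel matrix $\hat{H}$ of rank at most $r$ with
  $\norm{H - \hat{H}} \leq \varsigma_{r+1} + \varepsilon$.
\end{corollary}

\begin{proof}
  Write $\sum_{j}h_{j}z^{-j} = C(zI - S)^{-1}B$, with the block down-shift $S$,
  the first block column $B$ of the identity, and $C = [h_{1}, \ldots, h_{q}]$.
  The substitution $z = (1 + s)/(1 - s)$ preserves orders and Hankel singular
  values \cite{Glo84}.
  Up to a constant, it gives $2CE^{-1}(sE - A)^{-1}B$ with $E = I + S$ and
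  $A = S - I$.
  The matrix $CE^{-1}$ consists of alternating partial sums.
  The pencil has bandwidth $m$, its only eigenvalue is $-1$, and
  \begin{align*}
    (sE - A)^{-1} = \frac{1}{1 + s}\sum_{j=0}^{q-1}
      \Bigl(\frac{1 - s}{1 + s}\Bigr)^{j}S^{j}.
  \end{align*}
  The norm of this sum is $O(q)$ on the imaginary axis and for $|s| \geq q + 1$.
  So Theorem~\ref{thm:main} applies with $\log K = O(L)$, and its output is
  transformed back term by term.
\end{proof}

%==============================================================================
\section{Conclusion}
\label{sec:conclusion}

It was shown that sparsity can be exploited through the whole computation of the
Hankel-norm approximation.
For a c-stable descriptor system with a given dissection of width $w$ and a given
condition bound, a model within $\varepsilon$ of the optimal error is obtained,
with high probability, in $nw^{2}\poly$ bit operations for every target order.
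Low rank is needed only on small frequency windows, where it was proven to be
always present.
The global separation of stable and anti-stable poles was replaced by independent
problems of size $\poly$.

In comparison with \cite{BW20}, neither low-rank Gramians nor a decoupling of the
finite and infinite eigenvalues are required.
On the other hand, the method is randomized, uses $\poly$ digits, and depends
polynomially on the numbers of inputs and outputs.
Whether a variant of it is competitive in double precision remains open.

%==============================================================================
%==============================================================================
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:central}]
  \textit{Part 1.}
  Let $s$ be imaginary and $\mathcal{R} = (sI - A)^{-1}$, so that
  $(sI + A^{*})^{-1} = -\mathcal{R}^{*}$.
  The Lyapunov equations give
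  \begin{align*}
    \mathcal{R}BB^{*}\mathcal{R}^{*} = \mathcal{R}P + P\mathcal{R}^{*}, \qquad
    \mathcal{R}^{*}C^{*}C\mathcal{R} = Q\mathcal{R} + \mathcal{R}^{*}Q.
  \end{align*}
  Put $B_{1} = B - P\hat{B}$ and $\Psi = \hat{B}^{*}\mathcal{R}B_{1}$.
  From $\Gamma\hat{B} = QB$ it follows that $QB_{1} = -\gamma^{2}\hat{B}$.
  Inserting $X = I - B^{*}\mathcal{R}^{*}\hat{B}$ and
  $Y = -CP\mathcal{R}^{*}\hat{B}$, one obtains
  \begin{align*}
    GX - Y = C\mathcal{R}B_{1}, \qquad
    X^{*}X = I - \Psi - \Psi^{*}, \qquad
    (C\mathcal{R}B_{1})^{*}C\mathcal{R}B_{1} = -\gamma^{2}(\Psi + \Psi^{*}).
  \end{align*}
  Hence, $\gamma^{2}X^{*}X = \gamma^{2}I + (GX - Y)^{*}(GX - Y)$, which implies
  both inequalities.

  \medskip\noindent\textit{Part 2.}
  With $\hat{A} = -A^{*} - \hat{B}B^{*}$, it holds that
  \begin{align*}
    \det X(s) = \frac{\det(sI - \hat{A})}{\det(sI + A^{*})}, \qquad
    YX^{-1} = \hat{C}(sI - \hat{A})^{-1}\hat{B}, \qquad
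    \Gamma\hat{A} = \gamma^{2}A^{*} + QAP.
  \end{align*}
  So the zeros of $\det X$ in the closed left half-plane are the eigenvalues of
  $\hat{A}$ there, and by part~1 none of them is imaginary.
  The Hermitian matrix $S = P\Gamma = PQP - \gamma^{2}P$ satisfies
  \begin{align} \label{eq:S}
    S\hat{A} + \hat{A}^{*}S = -\gamma^{2}BB^{*} - \hat{C}^{*}\hat{C}.
  \end{align}
  For $x$ in the stable invariant subspace of $\hat{A}$, this gives
  $x^{*}Sx \geq \gamma^{2}\int_{0}^{\infty}\norm{B^{*}e^{\hat{A}t}x}^{2}\,dt$.
  If the integral vanishes, then $e^{\hat{A}t}x = e^{-A^{*}t}x$, which decays
  only for $x = 0$.
  So $S$ is positive definite on this subspace.
  On the other hand, $S = P^{1/2}(P^{1/2}QP^{1/2} - \gamma^{2}I)P^{1/2}$ has at
  most $k$ positive eigenvalues.
  The dimension of the subspace is therefore at most $k$.

  \medskip\noindent\textit{Part 3.}
  The Hankel bound follows from part~1 and \eqref{eq:glover}.
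  Let $G_{+} = YX^{-1} - G_{\gamma}$, and let $\mu_{i}$ be the Hankel singular
  values of $G_{+}(-s)$.
  By part~1 and \eqref{eq:glover},
  $\norm{G - G_{\gamma}}_{\infty} \leq \gamma + 2\sum_{i}\mu_{i}$.
  It remains to show $\mu_{i} \leq \varsigma_{k+i}$.
  We can assume that $Q$ is invertible.
  Otherwise, the rows of $\tau I$ are appended to $C$ and $\tau$ tends to zero.
  All quantities converge, since $\hat{A}$ has no imaginary eigenvalues.

  The Hermitian matrix $T = Q^{-1}\Gamma = P - \gamma^{2}Q^{-1}$ satisfies
  \begin{align} \label{eq:T}
    T\hat{B} = B, \qquad
    T\hat{A} + \hat{A}^{*}T = -BB^{*} - \gamma^{2}Q^{-1}C^{*}CQ^{-1}.
  \end{align}
  Let $u \in L^{2}(\R)$ vanish for $t < 0$, and let $x \in L^{2}(\R)$ solve
  $\dot{x} = \hat{A}x + \hat{B}u$.
  The $\mu_{i}$ are the singular values of the map from $u$ to the restriction
  $y_{-}$ of $\hat{C}x$ to $t < 0$.
  By \eqref{eq:S}, $\frac{d}{dt}x^{*}Sx \leq -\norm{\hat{C}x}^{2}$ holds for
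  $t < 0$.
  By \eqref{eq:T}, $\frac{d}{dt}x^{*}Tx \leq \norm{u}^{2}$ holds for $t > 0$.
  Integration gives
  \begin{align*}
    \norm{y_{-}}_{L^{2}}^{2} \leq -x(0)^{*}Sx(0), \qquad
    -x(0)^{*}Tx(0) \leq \norm{u}_{L^{2}}^{2}.
  \end{align*}
  Let $0 < \lambda \leq \gamma^{2}$.
  Then $\norm{y_{-}}_{L^{2}}^{2} > \lambda\norm{u}_{L^{2}}^{2}$ implies
  $x(0)^{*}(\lambda T - S)x(0) > 0$.
  Since $x(0)$ depends linearly on $u$, the number of $\mu_{i}^{2} > \lambda$ is
  at most the number of positive eigenvalues of
  \begin{align*}
    Q^{1/2}(\lambda T - S)Q^{1/2} = (\Pi - \gamma^{2}I)(\lambda I - \Pi).
  \end{align*}
  This is the number of indices $j > k$ with $\varsigma_{j}^{2} > \lambda$.
  Hence, $\mu_{i} \leq \varsigma_{k+i}$ for all $i$.
\end{proof}

\end{document}
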